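# Stochastic SIS vaccination game between an informed leader and the public: eradication without incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voluntary vaccination is understood to stall before eradication, because the last vaccinees have nothing left to fear. We show that this depends on who observes the epidemic. We consider a stochastic SIS population of size $N$ with vaccination at birth, started at its endemic Nash equilibrium. Individuals are selfish Bayesians with identical costs who neglect their own effect on the epidemic, and the vaccine is worth its cost when nobody else takes it. A leader is the only source of information about the state. It commits to a known randomized policy and can neither pay nor compel anyone.

If the state is published at once, the expected time to extinction is exponential in $N$. If it is never published and the vaccine is freely available, private advice alone brings the optimal expected time down to $\Theta(\log^2N)$. If the leader can also withhold vaccines, the optimal time is asymptotic to an explicit constant times $\log N$. With controlled supply and reports delayed by $d\log N$, there is a sharp threshold at $d=1/\lambda$, where $\lambda$ is the infection rate: the optimal time is $\exp(N^{1-\lambda d+o(1)})$ below it and $\Theta(\log N)$ above it.

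## 1 Introduction

To eradicate a disease one has to keep vaccinating after it has become rare. By then the risk of infection is smaller than the cost of the vaccine, and a selfish individual declines. Births replenish the susceptible population and the disease returns.

This conflict is described by Fine and Clarkson [1]. Geoffard and Philipson [2] and Bauch and Earn [3] turn it into impossibility results, and the authors of [4] reach the same conclusion in an evolutionary framework. Known ways around it change the contact structure [6] or the costs. In particular, Singh and Kavitha [5] obtain eradication through a leader who controls the vaccine supply and pays influencers, whose example changes the costs perceived by the public. They close by asking whether the leader could curb free-riding through an illusion that every influencer is needed.

We pursue a variant of this question, with the illusion directed at the public and no influencers or payments. The public knows the leader's policy and uses Bayes' rule, so nobody holds a false belief. Individuals are only uncertain about whether the eradication campaign has already taken place.

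We work with the finite stochastic population, and eradication means that the number of infected individuals reaches zero. With recovery rate $r$ and birth rate $b$, compulsory vaccination of all newborns takes a time close to $\log N/(r+b)$. Under the assumptions of Section 2 (vaccination at birth, identical costs, negligible individuals, a committed leader, and no other information), we prove the following.

- **Controlled supply, no reports.** The optimal voluntary policy is slower than compulsion by a constant factor, which we find in closed form (Theorem 1).
- **Controlled supply, delayed reports.** The critical delay is $(\log N)/\lambda$. The lower bound for shorter delays also holds when the vaccine is freely available (Theorem 2).
- **Freely available vaccine, no reports.** Advice that every individual is willing to follow eradicates the disease in expected time $O(\log^2N)$, and this order is optimal (Theorem 3). The public starts with exact knowledge of the state and of all parameters.

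Information has been studied before as a tool against epidemics. Liu and Zhu [7] give a condition on signal accuracy under which a disease-free steady state is approachable in a vaccination game about reopening. The authors of [8] study disclosure of the infection rate when individuals choose their vigilance. We know of no earlier result on the optimal extinction time under such incentive constraints. Without strategic behaviour, the contrast between logarithmic and exponential extinction times is classical [14].

Several ideas are borrowed. Our constraints are the obedience conditions of information design [9]. Hiding an unattractive recommendation among attractive ones, and growing such recommendations from a small seed, come from incentivized exploration [10, 11, 12]. The lower bound in Theorem 2 is a quantitative form of the argument in [2]. Lemma 4 is a monotonicity inequality in the spirit of [13].

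Section 2 states the problem and Section 3 describes the population dynamics. Sections 4, 5 and 6 treat controlled supply, delayed reports and freely available vaccines. The proofs are in the appendices.

## 2 Problem statement

**Population.** Each of $N$ individuals is susceptible, infected or vaccinated. Each infected individual infects each susceptible one at rate $\lambda/N$, and becomes susceptible again at rate $r\ge0$. Every individual dies at rate $b>0$ and is replaced by a newborn. These are the dynamics of [4, 5], except that the population size is constant and the vaccine is given at birth, as in [3]. The vaccine protects for life. Put
$$\gamma=r+b,\qquad \rho=\lambda/\gamma>1,\qquad p_h=1-1/\rho,\qquad L=\log N .$$
Let $I_t,V_t$ be the numbers infected and vaccinated. Write $\theta_t=I_t/N$, $\psi_t=V_t/N$, $\phi_t=1-\theta_t-\psi_t$ and $X_t=(\theta_t,\psi_t)$. The eradication time is $\tau=\inf\{t:I_t=0\}$.

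**Leader's policy.** The leader's filtration $(\mathcal F_t)$ is generated by the history of the population and by independent private coins. A *policy* is a predictable process $p_t\in[0,1]$. A newborn at time $t$ is privately invited to vaccinate with probability $p_t$. When exactly the invited newborns vaccinate, the jump rates are
$$I\uparrow:\ \lambda\phi I,\qquad I\downarrow:\ \gamma I,\qquad V\uparrow:\ b(N-V)p_t,\qquad V\downarrow:\ bV(1-p_t).\tag{1}$$

**Anticipated cost.** Each infection costs $1$ and the vaccine costs $c$. As in [3, 4, 5], individuals are negligible: each takes the law of the epidemic as given. Given the path $\theta$, let $z(t,s)$ be the probability that an unvaccinated individual born at $t$ is alive and infected at $s$. Let $R_t=R_t[\theta]$ be its expected lifetime number of infections. Then
$$\partial_sz=\lambda\theta_s\big(e^{-b(s-t)}-z\big)-\gamma z,\quad z(t,t)=0,\qquad R_t=\gamma\int_t^\infty z(t,s)\,ds .\tag{2}$$
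Thus $0\le R_t\le\gamma/b$. For a constant path, $R=(\gamma/b)f(\theta)$ with $f(\theta)=\lambda\theta/(\lambda\theta+\gamma)$.

A constant coverage $x<p_h$ gives the endemic prevalence $p_h-x$. Since $f(p_h)=p_h$, the following standing assumption says that the vaccine is costly, but worth taking when nobody else takes it.

**A.1** The relative cost $a:=bc/\gamma$ satisfies $0<a<p_h$.

Individuals are indifferent at the endemic Nash equilibrium
$$\theta^*=\frac{a}{\rho(1-a)},\qquad p^*=p_h-\theta^*=1-\frac1{\rho(1-a)}\in(0,p_h).\tag{3}$$
The population starts from the publicly known state $I_0=\lfloor N\theta^*\rfloor$, $V_0=\lfloor Np^*\rfloor$.

**Public information.** The leader commits to its policy. A newborn knows the policy, the date, whether it is invited, and the reports published so far. Reports have a delay $\Delta\in[0,\infty]$, so they generate $\mathcal G_t=\sigma(X_s:s\le t-\Delta)$. Births occur at the constant rate $bN$ and so reveal nothing.

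**Definition 1.** A policy is *$\Delta$-voluntary* if, for almost every $t$,
$$\mathbb E[p_t(R_t-c)\mid\mathcal G_t]\ge0\quad\text{a.s.}\tag{4}$$
It is *obedient* if it is $\infty$-voluntary and, for almost every $t$,
$$\mathbb E[(1-p_t)(R_t-c)]\le0 .\tag{5}$$

Condition (4) says that the invited are willing to vaccinate. It is the only constraint when the leader controls the supply. Condition (5) says that the uninvited are willing to abstain, which is also needed when the vaccine is freely available. Richer messages add nothing: in an equilibrium of any such scheme, the probability that the newborn ends up vaccinated satisfies the same conditions.

Let $T_N(\Delta)$ be the infimum of $\mathbb E\tau$ over $\Delta$-voluntary policies, and $T_N^{\rm free}$ the infimum over obedient policies.

All limits are as $N\to\infty$ with $\lambda,r,b,c$ fixed. The constants $C,\kappa>0$ may change from line to line and depend only on fixed parameters. "Whp" means with probability tending to one, uniformly over the starting states and policies under consideration.

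## 3 Population dynamics

We first record how the risk depends on the path. The proofs for this section are in Appendix A.

**Lemma 1.** For measurable paths $\theta,\theta'$ with values in $[0,1]$,
$$R_t[\theta]-R_t[\theta']\le\lambda\int_t^\infty e^{-b(s-t)}(\theta_s-\theta'_s)^+ds .$$
If $\theta\ge\theta'$, then $R_t[\theta]-R_t[\theta']\ge\kappa\int_t^{t+1}(\theta_s-\theta_s')\,ds$.

We compare the population with the following ODE, driven by the *realized* path of the policy:
$$\dot\vartheta=\lambda\vartheta(p_h-\vartheta-\xi),\qquad\dot\xi=b(p_t-\xi).\tag{6}$$
The next two lemmas allow other starting states, so they also apply conditionally from any stopping time.

**Lemma 2 (ODE approximation).** Fix $\nu\in(0,1)$ and start (6) at $X_0$. For large $N$ and every policy, the following hold with probability at least $1-N^{-3}$:

- $|\psi_t-\xi_t|\le L^5N^{-1/2}$ for all $t\le L^2$;
- $|\log(\theta_t/\vartheta_t)|\le L^5N^{-\nu/2}$ for all $t\le L^2$ such that $\vartheta\ge N^{\nu-1}$ on $[0,t]$.

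For the initial state of Section 2, one may instead start (6) at $(\theta^*,p^*)$.

Define $Q(x)=\{(\theta,\psi):\theta\ge p_h-x,\ \psi\le x\}$.

**Lemma 3.** Fix $x\in(0,p_h)$ and $s,\eta>0$.

(a) *Rationing.* Suppose $X_0\in Q(x)$ and $p\le x$ on $[0,t+\eta L]\subset[0,L^2]$. Then whp $X$ stays within $o(1)$ of $Q(x)$ on this interval, and $R_t\ge(\gamma/b)f(p_h-x)-o(1)$.

(b) *Campaign.* If $\int_0^{sL}(1-p_t)\,dt\le2$, then whp $I_{sL}\le N^{1-\gamma s+\eta}$. Under any policy, if $X_0\in Q(x)$ and $\gamma s<1$, then whp $I_{sL}\ge N^{1-\gamma s-\eta}$.

(c) *Rebound.* Fix $y\in(0,1)$ with $y<(\lambda-\gamma)s$. If $\theta_0\ge N^{-y}$ and $p\equiv0$, then whp $X_t\in Q(x)$ for all $t\in[sL,L^2]$.

(d) *Restart.* If $I_0\ge1$ and $p\equiv0$, then with probability at least $\kappa$ we have $X_t\in Q(x)$ for all $t\in[CL,L^2]$.

## 4 Leader's optimization with controlled supply

If the leader holds the coverage at $x<p^*$, the invited strictly gain from the vaccine. The gain per birth is $(\gamma/b)\,x\,(f(p_h-x)-a)$. It is largest at $x=q$, where
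$$q=1-\frac1{\sqrt{\rho(1-a)}}\in(0,p^*),\qquad\sigma:=q\big(f(p_h-q)-a\big)=\Big(\sqrt{1-a}-\frac1{\sqrt\rho}\Big)^2 .\tag{7}$$
An invited newborn cannot tell rationing from a campaign. The gain in the first case can therefore offset the loss in the second.

**Round policy.** Fix $\eta>0$ and $0<\beta<\sigma/(\sigma+a)$. Each round consists of a pause of length $\eta L$, in which $p=0$, followed by an active period of length $(1+\eta)L/\gamma$. The end of the pause is the *decision epoch*.

- If $X\notin Q(q)$ at that epoch, then $p=0$ in the active period.
- Otherwise the leader tosses a secret coin. In the active period it uses $p=1$ with probability $\beta$, and $p=q$ with probability $1-\beta$.

After eradication, $p=0$.

**Theorem 1.** Assume A.1. Let $\Delta=\infty$, or let $\Delta=d\log N$ with a fixed $d>1/\gamma$. Then
$$\lim_{N\to\infty}\frac{T_N(\Delta)}{\log N}=\frac1\gamma\left(1+\frac{a}{\big(\sqrt{1-a}-\rho^{-1/2}\big)^2}\right).$$
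Round policies approach this value as $\eta\downarrow0$ and $\beta\uparrow\sigma/(\sigma+a)$.

The proof is in Appendix B.

**Remarks.** (i) The lower bound covers every feedback and randomized policy. In particular, pulsed supply does not improve the constant.

(ii) The verification of (4) for the round policy uses only that coverage under rationing is at most $q$, and that $R_t\ge0$. Accepting an invitation is therefore optimal whatever the other individuals do.

(iii) Take $\lambda=15$ and $r=b=2$, as in an example of [5], and $c=0.4$. Then $p^*=2/3$ and $q\approx0.42$. The optimal voluntary time is asymptotically about $2.4$ times the compulsory time.

## 5 Leader's optimization with delayed reports

A report of low prevalence need not end a campaign. If the leader might have abandoned the campaign since the date of the report, the disease might be back.

The prevalence grows at rate at most $\lambda-\gamma$. So this doubt remains as long as the reported prevalence exceeds roughly $e^{-(\lambda-\gamma)\Delta}$. During the delay, a running campaign lowers the prevalence by a further factor $e^{-\gamma\Delta}$. The leader should therefore be able to reach the prevalence $e^{-\lambda\Delta}$ and no lower. The next theorem confirms this (proof in Appendix C).

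**Theorem 2.** Assume A.1.

(i) There is $\kappa>0$ such that, for all large $N$ and all $\Delta\in[0,\infty)$,
$$T_N(\Delta)\ge N^{-2}\exp\big(\kappa Ne^{-\lambda\Delta}\big).$$

(ii) For fixed $d\ge0$,
$$T_N(d\log N)=\begin{cases}\exp\big(N^{1-\lambda d+o(1)}\big)&\text{if }d<1/\lambda,\\ \Theta(\log N)&\text{if }d>1/\lambda.\end{cases}$$

**Remarks.** Part (i) uses only (4), so it holds whether or not the leader controls the supply. With $\Delta=0$ it is the classical impossibility result, stated for a finite population. Under A.1, the critical delay does not depend on the cost of the vaccine or on the recovery and birth rates.

## 6 Game with freely available vaccines

Now the leader can only advise. The round policy is not available at the outset, because those left out during rationing would vaccinate anyway.

**Theorem 3.** Assume A.1, and suppose that no reports are published. There are constants $\kappa,C>0$ such that, for all large $N$,
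$$\kappa\log^2N\le T_N^{\rm free}\le C\log^2N .$$
Moreover, under every obedient policy, $\tau\ge\kappa\log^2N$ whp.

Both bounds use the following inequality. It says that, in the ODE, every departure from the Nash equilibrium shifts vaccination towards the times when it is worth less. It is proved together with the theorem in Appendix D.

**Lemma 4.** There are $\alpha_0,\kappa>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ and every measurable $p:[0,\infty)\to[0,1]$, the solution of (6) from $(\theta^*,p^*)$ satisfies
$$\int_0^\infty e^{-\alpha t}(p_t-p^*)(R_t[\vartheta]-c)\,dt\le-\kappa\int_0^\infty e^{-\alpha t}(R_t[\vartheta]-c)^2dt .$$

Conditions (4) and (5) imply $\mathbb E[(p_t-p^*)(R_t-c)]\ge0$. In the ODE, advice would therefore be powerless.

In the finite population, however, the leader sees random fluctuations that the public does not. Honest advice about them is worth enough to hide a campaign of probability $N^{-8}$. Once the disease may already be gone, the advice to abstain becomes more credible. The leader can then raise the probability of eradication by a constant factor in every period of length $O(L)$, and $O(L)$ periods suffice.

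**Construction of the policy.** Fix a round policy. Appendix B gives $D=O(L)$, with $D\ge\max\{1,2/\gamma\}L$, such that under this policy and from every state
$$\mathbb P(\tau>kD)\le2^{-k},\qquad k=0,1,\dots\tag{8}$$
The leader secretly draws an integer $J\ge0$ with
$$\mathbb P(J\le k)=\min\{1,\ N^{-8}(1+a/3)^k\}.\tag{9}$$
Let $\pi:[0,\infty)\to[0,1]$ be deterministic and measurable, and let $\mathbb E^\pi$ refer to the policy $p=\pi$. Put $\zeta_\pi(t,x)=\mathbb E^\pi[R_t\mid X_t=x]-c$ and $Z_t=\zeta_\pi(t,X_{t-})$. For $t\in(1,D]$ define
$$\chi(t)=\min\Big\{1,\big(N^2\,\mathbb E^\pi[(Z_t^+)^2]-1\big)^+\Big\},\qquad u_t=N^{-5}\chi(t)Z_t^+,\qquad v_t=N^{-5}(1-\chi(t))Z_t^- .$$
At all other times let $u_t=v_t=0$. The policy has three parts.

1. *Waiting.* For $t\le\max\{JD,1\}$, use $p_t=(1-u_t-v_t)\pi(t)+u_t$.
2. *Seed campaign.* If $J=0$, use $p_t=\chi(t)$ on $(1,D]$.
3. *Rounds.* From time $\max\{J,1\}D$, run the round policy.

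Under this policy let
$$e_\pi(t)=\mathbb E\big[\mathbf 1_{\{t\le\max\{JD,1\}\}}(1-u_t-v_t)(R_t-c)\big].$$
We choose $\pi$ by a fixed point argument so that, for almost every $t$,
$$\pi(t)=1\ \text{ if }e_\pi(t)>0,\qquad\pi(t)=0\ \text{ if }e_\pi(t)<0 .\tag{10}$$
Appendix D shows that such a $\pi$ exists and that the resulting policy is obedient.

## Conclusions

In the model of Section 2, the failure of voluntary vaccination depends on timely public knowledge of the epidemic. With prompt reports, eradication takes exponential time. Without reports, the optimal time is of order $\log^2N$ by advice alone, and of order $\log N$ if the supply can be withheld. In the latter case it suffices to delay the reports by $d\log N$ with $d>1/\lambda$.

These results are asymptotic in $N$. They assume that the leader can commit and that the public has no other source of information. The policy of Theorem 3 also relies on identical costs and on polynomially small margins, so it shows what is possible rather than what is practical. The leading constant in Theorem 3 and the precise order of $T_N$ at $d=1/\lambda$ remain open.

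## Appendix A. Proofs for population dynamics

**Proof of Lemma 1.** Let $\bar z=e^{-b(s-t)}-z$ be the probability of being alive and susceptible. It lies between $e^{-(\lambda+b)(s-t)}$ and $e^{-b(s-t)}$. By (2), the difference $y=z[\theta]-z[\theta']$ solves
$$\partial_sy=\lambda(\theta_s-\theta'_s)\bar z[\theta]-(\lambda\theta'_s+\gamma)y,\qquad y(t)=0.\tag{11}$$
Solving and integrating gives
$$R_t[\theta]-R_t[\theta']=\lambda\int_t^\infty(\theta_s-\theta'_s)\,\bar z[\theta](t,s)\,k_s[\theta']\,ds,\tag{12}$$
where
$$k_s[\theta']=\gamma\int_s^\infty e^{-\int_s^u(\lambda\theta'+\gamma)}du\in\Big[\frac{\gamma}{\lambda+\gamma},1\Big].$$
Both claims follow. ∎

**Proof of Lemma 2.** We use two facts.

First, let $M$ be a martingale with $M_0=0$, jumps at most $K$ in size, and predictable variation at most $v$. Then $\mathbb P(\sup|M|\ge x)\le2\exp(-x^2/(2v+2Kx))$; see [15, Lemma 2.1].

Second, if $y_t=W_t-\int_0^th_sy_s\,ds$ with $h\ge0$ bounded, then $\sup|y|\le2\sup|W|$. Indeed, $g=y-W$ solves $\dot g=-h(g+W)$ with $g_0=0$, so $|g|\le\sup|W|$.

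By (1),
$$\psi_t-\xi_t=\psi_0-\xi_0+M_t-b\int_0^t(\psi-\xi),$$
where $M$ has jumps $1/N$ and predictable variation at most $bL^2/N$ on $[0,L^2]$. Hence $\sup_{t\le L^2}|\psi_t-\xi_t|\le3L^2N^{-1/2}$, except with probability $2e^{-\kappa L^2}$.

Put $n=N^\nu$ and stop the process when $I<n/2$. Until then, $\log\theta$ has drift $\lambda(p_h-\theta-\psi)+O(1/n)$. Its martingale part has jumps $O(1/n)$ and predictable variation $O(L^2/n)$. That part therefore stays below $L^2n^{-1/2}$ in absolute value, except with probability $2e^{-\kappa L^2}$.

Apply the second fact to $y=\log(\theta/\vartheta)$, with $h=\lambda(\theta-\vartheta)/y\in[0,\lambda]$. It gives $|y|\le CL^4n^{-1/2}$ up to and including the stopping time. This is less than $\log2$, so the stopping cannot occur while $N\vartheta\ge n$. An initial error $O(1/N)$ is absorbed in $W$. ∎

**Proof of Lemma 3.** (a) The set $Q(x)$ is invariant for (6) while $p\le x$. Apply Lemma 2, and then use Lemma 1 to compare with the constant path $p_h-x$.

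(b) By (6) and Lemma 2, whp
$$\int_0^{sL}\phi\le\int_0^{sL}(1-\xi)+o(1)\le 1/b+3.$$
The process $I_t\exp(-\int_0^t(\lambda\phi-\gamma))$ is a martingale with mean at most $N$. Markov's inequality gives the upper bound.

For the lower bound, count the initially infected individuals who neither recover nor die by time $sL$. Their number is binomial with mean at least $\kappa N^{1-\gamma s}$.

(c) We have $\xi_t\le e^{-bt}$ and $\lambda p_h=\lambda-\gamma$. The function $1/\vartheta$ solves a linear equation, which gives
$$\frac1{\vartheta_t}\le\frac{e^{\lambda/b-(\lambda-\gamma)t}}{\theta_0}+\lambda\int_0^t\exp\Big(-(\lambda-\gamma)(t-u)+\frac\lambda be^{-bu}\Big)du .$$
So $\vartheta_t\ge\kappa N^{-y}$ for all $t$, and $\vartheta_t\ge p_h-o(1)$ for $t\ge sL$. Apply Lemma 2 with $\nu<1-y$.

(d) Choose $t_0$ with $e^{-bt_0}=p_h/4$. With probability at least $e^{-\gamma t_0}$ we have $I_{t_0}\ge1$, and whp $\psi\le p_h/3$ on $[t_0,L^2]$.

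While this bound holds and $I<\sqrt N$, we have $\lambda\phi\ge(\lambda+\gamma)/2$. Thus $I$ dominates a linear birth–death process with rates $(\lambda+\gamma)/2$ and $\gamma$. That process is supercritical and grows exponentially with positive probability [16, Chapter III]. So $I$ reaches $\sqrt N$ within time $CL$ with probability at least $\kappa$. Now apply (c) with $y=1/2$. ∎

## Appendix B. Proofs for controlled supply

**Proof of Theorem 1, upper bound.** Call a decision epoch *good* if $X\in Q(q)$ there. Let $t$ lie in the active period following a good epoch, and let $\mathcal H$ be the leader's history at that epoch, before the coin is tossed.

Under rationing, $p\le q$ at least until $t+\eta L$. By Lemma 3(a), (7) and $R_t\ge0$,
$$\mathbb E[p_t(R_t-c)\mid\mathcal H]\ge\frac\gamma b\big((1-\beta)\sigma-\beta a\big)-o(1)>0 .\tag{13}$$
At all other times $p_t=0$. If $\Delta\ge(1+\eta)L/\gamma$, then $\mathcal G_t\subset\mathcal H$, so the round policy is $\Delta$-voluntary.

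The first epoch is good whp by Lemma 3(c). After a good epoch, the disease dies in the active period with probability at least $\beta-o(1)$, by Lemma 3(b). The next epoch is good with probability at least $1-\beta-o(1)$, by Lemma 3(a) and (c). Epochs that are neither good nor disease-free come in stretches of bounded expected length, by Lemma 3(d).

The expected number of epochs before $\tau$ is therefore at most $1/\beta+o(1)$, and
$$\mathbb E\tau\le\big(1/\beta+o(1)\big)\big(\eta+(1+\eta)/\gamma\big)L+\eta L .$$
Let $\eta\downarrow0$ and $\beta\uparrow\sigma/(\sigma+a)$.

The same facts show that, from any state, the disease dies within a bounded number of rounds with probability at least $\kappa$. This gives (8) when $D$ is a large fixed multiple of the round length.

**Lower bound.** Every $\Delta$-voluntary policy is $\infty$-voluntary. Take an $\infty$-voluntary policy with $T=\mathbb E\tau<\infty$. Since $R_t=0$ after $\tau$, we may set $p_t=0$ for $t>\tau$. Write $\langle Y\rangle=\mathbb E\int_0^\tau Y_t\,dt$. All error terms below are uniform over policies.

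*Step 1: time spent at low prevalence.* Let $\ell=\log I$. Suppose that $g$ is constant for $\ell\le\sqrt L$, including at $I=0$, and that $g',g''=O(1)$. By (1) and Taylor's formula, $g(\ell)$ has drift
$$g'(\ell)(\lambda\phi-\gamma)+O(e^{-\sqrt L}).\tag{14}$$
Choose smooth nondecreasing functions $u,v$ of $\ell$, with first and second derivatives $O(L^{-1/2})$. The function $u$ rises from $0$ to $1$ on $[L-2\sqrt L,L-\sqrt L]$, and $v$ does so on $[\sqrt L,2\sqrt L]$. Note that $\theta\le e^{-\sqrt L}$ wherever $u<1$.

Dynkin's formula with $g'=v-u$ gives
$$\langle(v-u)(\gamma-\lambda\phi)\rangle=L+O(\sqrt L)+o(T).$$
Here $0\le v-u\le1-u$ and $\gamma-\lambda\phi\le\gamma(\theta+\psi)\le\gamma$. It follows first that $T\ge(1-o(1))L/\gamma$, and then that
$$\langle1-u\rangle\ge\langle(1-u)\psi\rangle\ge L/\gamma-o(T).\tag{15}$$

*Step 2: the total gain of the vaccinees.* Define $\xi,j,w$, all starting at $0$, by
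$$\dot\xi=b(p-\xi),\qquad\dot j=\lambda\theta(\xi-j)-\gamma j,\qquad\dot w=\lambda\theta(1-w)-\gamma w .$$
Then $j_s=\int_0^sbp_t\,z(t,s)\,dt\in[0,1]$ and $0\le w\le\lambda/(\lambda+\gamma)$. By Fubini's theorem,
$$\int_0^\infty bp_t(R_t-c)\,dt=\gamma\int_0^\infty(j-a\xi)\,dt .$$
After $\tau$, $j$ decays at rate $\gamma$. So (4) gives $\langle j-a\xi\rangle\ge-1/\gamma$.

Let $\epsilon_1=\psi-\xi$ and $\epsilon_2=j+\theta-w$. Their drifts are $-b\epsilon_1$ and $-(\lambda\theta+\gamma)\epsilon_2-\lambda\theta\epsilon_1$, and their predictable variations grow at rate $O(1/N)$. Dynkin's formula, applied to $\epsilon_1^2$ and then to $\epsilon_2^2$, gives
$$\langle\epsilon_1^2+\epsilon_2^2\rangle\le C(1+T/N).$$
By Cauchy–Schwarz, $\langle|\epsilon_1|+|\epsilon_2|\rangle=o(T)$. Hence
$$\langle w-\theta-a\psi\rangle\ge-o(T).\tag{16}$$

*Step 3: an upper bound on the gain.* Apply Dynkin's formula to three processes: $g(\ell)$ with $g'=u$, then $-u\log(1-w)$, and then $(1-u)w$. Each has range $O(\sqrt L)=o(T)$, and $u$ has drift $o(1)$ by (14). We obtain
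$$\langle u(p_h-\theta-\psi)\rangle=o(T),\qquad\Big\langle u\Big(\rho\theta-\frac w{1-w}\Big)\Big\rangle=o(T),\qquad\langle(1-u)w\rangle=o(T).$$
Put $\mu=(1-a)/\rho$. For $w<1$ we have $w-\mu w/(1-w)\le(1-\sqrt\mu)^2$. Also $(1-\sqrt\mu)^2-ap_h=\sigma$. The first two relations therefore give
$$\langle u(w-\theta-a\psi)\rangle=\Big\langle u\Big(w-\frac{\mu w}{1-w}-ap_h\Big)\Big\rangle+o(T)\le\sigma\langle u\rangle+o(T).$$
The third relation and (15) give
$$\langle(1-u)(w-\theta-a\psi)\rangle\le-aL/\gamma+o(T).$$
Adding these and using (15) and (16), we find
$$0\le\sigma(T-L/\gamma)-aL/\gamma+o(T).$$
Thus $T\ge(1-o(1))(1+a/\sigma)L/\gamma$. ∎

## Appendix C. Proofs for delayed reports

Under any policy, $I$ is dominated by a linear birth–death process with rates $\lambda$ and $\gamma$. In particular, from $I\le n$ the disease dies within one unit of time with probability at least $e^{-Cn}$.

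**Proof of Theorem 2(i).** Put $x=Ne^{-\lambda\Delta}$. If $x\le L$, the claim is trivial for $\kappa\le1$. So let $x>L$.

*Vaccination stops after a low report.* Domination gives
$$\mathbb E[\theta_{t+s}\mid\mathcal F_t]\le\min\{1,\theta_te^{(\lambda-\gamma)s}\}.$$
By Lemma 1, there is a constant $\bar\theta\in(0,\theta^*)$ such that $\mathbb E[R_t\mid\mathcal F_t]\le c/2$ whenever $\theta_t\le\bar\theta$. So (4) implies
$$\tfrac c2\,\mathbb E[p_t\mid\mathcal G_t]\le\tfrac\gamma b\,\mathbb P(\theta_t>\bar\theta\mid\mathcal G_t).$$
Let $m=e^{(\lambda-\gamma)\Delta}$ and $n=\lfloor\bar\theta p_hN/(8m)\rfloor$. Then $n<I_0$ and $ne^{-\gamma\Delta}\ge\kappa x$.

From one ancestor, the generating function of the dominating process at time $\Delta$, evaluated at $1+h$, is
$$1+\frac{hm}{1-h(m-1)/p_h};$$
see [16, Chapter III]. For $h=p_h/(2m)$ this is at most $2$. Hence, on $\{I_{t-\Delta}\le n\}$,
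$$\mathbb P(\theta_t>\bar\theta\mid\mathcal G_t)\le2^n(1+h)^{-\bar\theta N}\le e^{-n}.$$
Call a vaccination at a time $t>\Delta$ *late* if $I_{(t-\Delta)-}\le n$. The expected number of late vaccinations in $[0,T]$ is at most $CNTe^{-\kappa x}$.

*Without late vaccinations the disease returns.* Let $U$ be any of the successive times at which $I$ jumps from $n+1$ to $n$. Let $B_U$ be the event that $I$ then reaches $0$ without exceeding $n$, with no vaccination in $(U+\Delta,\tau]$.

Choose $t_0$ with $e^{-bt_0}=p_h/8$, and put $U'=U+\Delta+t_0$. By binomial tail bounds, the following both hold except with conditional probability $2e^{-\kappa x}$:

- at least $\kappa x$ of those infected at $U$ are still infected at $U'$;
- at most $p_hN/4$ of those alive at $U+\Delta$ are alive at $U'$.

On $B_U$, the second statement gives $V\le p_hN/4$ on $[U',\tau]$. While $V\le p_hN/4$ and $I\le n$, the upward rate of $I$ is at least $(\rho+1)/2$ times its downward rate. So $(2/(\rho+1))^{I}$ is a supermartingale until one of these two bounds fails. By optional stopping,
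$$\mathbb P(B_U\mid\mathcal F_U)\le3e^{-\kappa x}.$$

If $\tau\le T$, then either a late vaccination occurs by time $T$, or $B_U$ holds for the last such time $U\le T$. The expected number of times $U$ in $[0,T]$ is at most $\gamma NT$. Therefore $\mathbb P(\tau\le T)\le CNTe^{-\kappa x}$, which gives $\mathbb E\tau\ge e^{\kappa x}/(4CN)$. ∎

**Proof of Theorem 2(ii).** The lower bounds follow from part (i) and Theorem 1. For $d=0$, the policy $p\equiv0$ gives $\mathbb E\tau\le e^{CN}$.

Let $d>0$, and fix $s$ with $0<s<\min\{\rho d,\ d+1/\gamma\}$. For small $\delta>0$ put $K=\lceil(s-d)^+/\delta\rceil$ and $t_0=0$. For $1\le k\le K$ put
$$y_k=\gamma k\delta+\delta,\qquad t_k=k\delta+\frac{y_k+\delta}{\lambda-\gamma}=\frac{\lambda k\delta+2\delta}{\lambda-\gamma}.$$
Take $\delta$ so small that every $y_k<1$ and
$$\gamma s+(\lambda+2)\delta<\lambda d .\tag{17}$$
Fix $q'\in(q,p^*)$ and a small $\beta>0$.

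*The policy.* Each round has a pause of length $L$, followed by an active period of length $sL$. Measure time in the active period in units of $L$. If $X\notin Q(q)$ at its start, use $p=0$ throughout. Otherwise start a campaign with $p=1$. At each checkpoint $k\delta$, $0\le k\le K$, that the campaign reaches, proceed as follows.

- If $k\ge1$ and $\theta<N^{-y_k}$, use $p=0$ for the rest of the round.
- Otherwise, continue with probability $\beta$ and *abandon* the campaign with probability $1-\beta$.

After abandoning at checkpoint $k$, use $p=0$ until $t_k$. From then until $s$, use $p_t=q\,\mathbf 1\{X_{t-}\in Q(q')\}$.

*The policy is $dL$-voluntary.* Since $q'<p^*$, Lemma 3(a) shows that after abandonment
$$\mathbb E[p_t(R_t-c)\mid\mathcal F_t]\ge\kappa p_t ,\tag{18}$$
with $\kappa$ independent of $\beta$.

Fix $t\in(0,s]$, and let $k\ge0$ be the least index with $k\delta\ge t-d$. Then $k\le K$. If $k\ge1$, then $k\delta<t-d+\delta$, and (17) gives $t_k<t$. This inequality also holds for $k=0$.

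Let $\mathcal H$ be the leader's history at checkpoint $k$, before its coin. It contains all reports published by time $t$. If that coin is not tossed, then either $p_t=0$ or (18) applies.

Suppose that the coin is tossed. With probability $1-\beta$ the campaign is abandoned. In that case $X\in Q(q)$ at $t_k$ whp: this follows from Lemma 3(c) if $k\ge1$, and holds by construction if $k=0$. Then $p_t=q$ whp, by Lemma 3(a). Hence
$$\mathbb E[p_t(R_t-c)\mid\mathcal H]\ge(1-\beta)(\kappa q-o(1))-\beta c>0$$
for small $\beta$. This proves (4).

*Eradication time.* By Lemma 3(d), from any state with $I\ge1$, an active period starts in $Q(q)$ within a bounded number of rounds with probability at least $\kappa$. Fix $\eta>0$. By Lemma 3(b), with probability $\beta^{K+1}-o(1)$ the campaign then passes every checkpoint and ends with $I\le N^{1-\gamma s+\eta}$.

If $d>1/\lambda$, we may choose $s>1/\gamma$ and $\eta<\gamma s-1$. Such a campaign ends with $I=0$, so $\mathbb E\tau=O(L)$.

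If $d<1/\lambda$, the opening remark of this appendix gives $\mathbb E\tau\le CL\exp(CN^{1-\gamma s+\eta})$. Let $s\uparrow\rho d$ and $\eta\downarrow0$. ∎

## Appendix D. Proofs for freely available vaccines

Throughout this appendix, (6) starts at $(\theta^*,p^*)$.

**Proof of Lemma 4.** Let $R=R[\vartheta]$ and $H=1-k[\vartheta]\in[0,\lambda/(\lambda+\gamma)]$, and put $F=\lambda\vartheta(1-H)>0$. Formula (12), with the paths $0$ and $\vartheta$, gives $R_t=\int_t^\infty e^{-b(s-t)}F_s\,ds$. Thus
$$\dot R=bR-F,\qquad\dot H=\gamma H-F .$$
Write $\tilde R=R-c$, $\tilde H=H-a$, $\tilde F=F-\gamma a$ and $\tilde\xi=\xi-p^*$. Also write $[Y]=\int_0^\infty e^{-\alpha t}Y_t\,dt$, so that $[\dot Y]=\alpha[Y]-Y_0$. All functions below grow at most linearly.

The two equations give $\tilde R_t=\tilde H_t+r\int_t^\infty e^{-b(s-t)}\tilde H_s\,ds$. For $\alpha\le b/2$, Cauchy–Schwarz yields
$$[\tilde R^2]\le C[\tilde H^2],\qquad\tilde R_0^2\le C\big(\tilde H_0^2+[\tilde H^2]\big).\tag{19}$$
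Since $b(p-p^*)\tilde R=\frac d{dt}(\tilde\xi\tilde R)+\tilde\xi\tilde F$ and $\tilde\xi_0=0$, we have
$$\lambda b\,[(p-p^*)\tilde R]=[\lambda\tilde\xi\tilde F]+\alpha[\lambda\tilde\xi\tilde R].\tag{20}$$
Put
$$\ell=\log\frac{F}{\gamma a},\qquad g=\frac{\gamma\tilde H}{(1-H)(1-a)}.$$
From (6) and $\lambda\theta^*=\gamma a/(1-a)$ we get $\lambda\tilde\xi=-\dot\ell-g$.

*First term of (20).* Let $\Phi=\tilde F-\gamma a\ell\ge0$. Let $\Lambda=\gamma(v-1-\log v)$, where $v=(1-H)/(1-a)$. Then
$$\dot\Phi=\tilde F\dot\ell,\qquad\dot\Lambda=g\dot H,\qquad\kappa\tilde H^2\le\Lambda\le C\tilde H^2.$$
Using $\tilde F=\gamma\tilde H-\dot H$, we obtain
$$\lambda\tilde\xi\tilde F=-\dot\Phi+\dot\Lambda-\gamma g\tilde H .$$
Since $\vartheta_0=\theta^*$, we have $F_0=\gamma av_0$, and so $\Phi_0=a\Lambda_0$. As $g\tilde H\ge\gamma\tilde H^2$,
$$[\lambda\tilde\xi\tilde F]\le-(1-a)\Lambda_0-(\gamma^2-C\alpha)[\tilde H^2].\tag{21}$$

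*Second term of (20).* Integration by parts gives
$$[\lambda\tilde\xi\tilde R]=\ell_0\tilde R_0+[\ell\,(y-\tilde F)]-[g\tilde R],\qquad y:=(b-\alpha)\tilde R\ge-\gamma a .$$
We claim that $\ell\,(y-\tilde F)\le y^2/(\gamma a)$. Since $\ell$ has the sign of $\tilde F$, the left side is positive only if $\tilde F$ lies strictly between $0$ and $y$.

- If $0<\tilde F<y$, use $\ell\le\tilde F/(\gamma a)$.
- If $y<\tilde F<0$, use $|\ell|\le|\tilde F|/F$ and $(\tilde F-y)/F=1-(\gamma a+y)/F\le|y|/(\gamma a)$.

This proves the claim. Also $|\ell_0|=|\log v_0|\le C|\tilde H_0|$. By (19),
$$[\lambda\tilde\xi\tilde R]\le C\big(\tilde H_0^2+[\tilde H^2]\big).$$
For small $\alpha$, (20) and (21) now give $[(p-p^*)\tilde R]\le-\kappa[\tilde H^2]$. A last use of (19) finishes the proof. ∎

Let $t_*$ be the first time at which $\vartheta=N^{-1/100}$, possibly infinite. Put $\bar t=\min\{t_*,L^2\}$. By Lemma 2 with $\nu=0.99$, with probability at least $1-N^{-3}$,
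$$|\theta_t/\vartheta_t-1|+|\psi_t-\xi_t|\le N^{-0.49}\quad\text{for all }t\le\bar t .\tag{22}$$

**Lemma 5.** There is a constant $A\ge1$ such that the following holds for $\alpha=A/L$ and large $N$. Let $p$ be any control path, and let $Y$ be measurable with
$$|Y_t-R_t[\vartheta]|\le\varepsilon+(\lambda/b)e^{-b(\bar t-t)^+}\quad\text{for all }t.$$
Then
$$\alpha\int_0^\infty e^{-\alpha t}(p_t-p^*)(Y_t-c)\,dt+e^{-\alpha t_*}\le\varepsilon+C/N .$$

*Proof.* Replacing $Y$ by $R[\vartheta]$ changes the first term by at most $\varepsilon+(2\lambda/b)(e^{-\alpha t_*}+1/N)$. If $t_*=\infty$, Lemma 4 completes the proof.

Otherwise put $h=1/(800\lambda)$. Since $|\dot\vartheta/\vartheta|\le2\lambda$, we have $t_*\ge2hL$, and $\vartheta\le N^{-1/200}$ on $[t_*-2hL,t_*]$. By Lemma 1, $R_t[\vartheta]\le c/2$ on $[t_*-2hL,t_*-hL]$. Lemma 4 then gives
$$\alpha\int_0^\infty e^{-\alpha t}(p_t-p^*)(R_t[\vartheta]-c)\,dt\le-\frac{\kappa c^2}4\big(e^{2Ah}-e^{Ah}\big)e^{-\alpha t_*}.$$
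Choose $A$ so that the right side is at most $-(1+2\lambda/b)e^{-\alpha t_*}$. ∎

**Proof of Theorem 3, lower bound.** Multiply (4) by $1-p^*$ and (5) by $p^*$, and subtract. This gives $\mathbb E[(p_t-p^*)(R_t-c)]\ge0$.

On the event (22), Lemma 1 shows that Lemma 5 applies pathwise with $Y=R[\theta]$ and $\varepsilon=(\lambda/b)N^{-0.49}$. Off that event, the left side in Lemma 5 is bounded by a constant. Taking expectations gives $\mathbb Ee^{-\alpha t_*}\le CN^{-0.49}$.

By Markov's inequality, $t_*\ge L^2/(4A)$ whp. On the event (22) we have $\tau>\bar t$, so $\tau\ge L^2/(4A)$ whp. ∎

The upper bound needs two estimates for deterministic policies.

**Lemma 6.** Let $p=\pi$ be deterministic. For large $N$, uniformly in $\pi$:

(i) $|\mathbb E^\pi R_t-R_t[\vartheta]|\le N^{-0.9}+(\lambda/b)e^{-b(\bar t-t)^+}$ for all $t$.

(ii) If $1\le t\le\bar t-L/b$, then $\operatorname{Var}^\pi Z_t\ge\kappa N^{-1.01}$ and $\mathbb E^\pi(Z_t-\mathbb E^\pi Z_t)^4\le CN^{-1.96}$.

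*Proof.* (i) Here $\vartheta$, $\xi$ and $\bar t$ are deterministic, and $|\mathbb E\psi_t-\xi_t|\le1/N$. Let $y=\theta/\vartheta-1$. On $[0,\bar t]$ we have $|y|\le N^{0.01}$. By (1) and (22),
$$\frac d{dt}\mathbb Ey=-\lambda\,\mathbb E\big[(1+y)(\vartheta y+\psi-\xi)\big]=-\lambda\vartheta\,\mathbb Ey+O(N^{-0.98}).$$
Hence $|\mathbb E\theta_t-\vartheta_t|\le CL^2N^{-0.98}$ on $[0,\bar t]$.

Let $\hat\theta$ equal $\theta$ up to $\bar t$ and $\vartheta$ afterwards. By Lemma 1,
$$|R_t[\theta]-R_t[\hat\theta]|\le(\lambda/b)e^{-b(\bar t-t)^+}.$$
By (11), $\int_t^\infty|\bar z[\hat\theta]-\bar z[\vartheta]|\,ds\le C\sup|\hat\theta-\vartheta|$. So (12) gives
$$R_t[\hat\theta]-R_t[\vartheta]=\lambda\int_t^\infty(\hat\theta_s-\vartheta_s)\,\bar z[\vartheta](t,s)\,k_s[\vartheta]\,ds+O\big(\sup|\hat\theta-\vartheta|^2\big).$$
The weights in this integral are deterministic. Taking expectations proves (i).

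(ii) On the event (22), $|R_t-R_t[\vartheta]|\le CN^{-0.49}$. Conditional Jensen's inequality gives the fourth moment bound.

For the variance, consider the bounded martingale $M_s=\mathbb E^\pi[R_t\mid X_s]$ on $[t-1,t]$. It ends at $Z_t+c$ almost surely. We show that it falls by at least $\kappa/N$ whenever $I$ falls.

Order the states of an individual as vaccinated $<$ susceptible $<$ infected. Run two populations with the same contact, recovery and death clocks, and the same vaccination draws. Each transition preserves the coordinatewise order.

Start the two populations from the configurations just before and just after the fall. They differ in one individual, who is infected only in the first. With probability at least $e^{-2(\lambda+\gamma)}$, no clock that could change that individual rings during the next two units of time. The two prevalences then differ by at least $1/N$ throughout $[t,t+1]$. Lemma 1 gives the claimed jump size.

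By (22), the expected number of falls of $I$ in $[t-1,t]$ is at least $\kappa N^{0.99}$. Hence
$$\operatorname{Var}Z_t\ge\mathbb E\sum_{t-1<s\le t}(M_s-M_{s-})^2\ge\kappa N^{-1.01}.$$
∎

**Proof of Theorem 3, upper bound.** By (9), $J\le CL$. So (8) gives $\mathbb E\tau=O(L^2)$ for the policy of Section 6, whatever $\pi$ is. It remains to find $\pi$ satisfying (10) and to prove obedience.

*Step 1: the fixed point.* The set of measurable $\pi:[0,\infty)\to[0,1]$ is convex, compact and metrizable in the weak-$*$ topology. Suppose $\pi_n\to\pi$ in this topology.

The population, together with one test individual whose infections give $R_t$, is a finite-state chain. Its rates are affine in the vaccination probability. Solutions of linear ODEs converge locally uniformly when their uniformly bounded coefficients converge weak-$*$, by Arzelà–Ascoli and uniqueness. Applied to the Kolmogorov equations, this shows that $\zeta_{\pi_n}$ and $\chi_n$ converge pointwise to $\zeta_\pi$ and $\chi$.

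For each state and each value of $J$, the rates in parts 1 and 2 of the policy therefore converge weak-$*$. The rule in part 3 does not involve $\pi$. The same argument gives $e_{\pi_n}\to e_\pi$ pointwise and boundedly.

Consequently the correspondence
$$\pi\mapsto\arg\max_{\pi'}\int_0^\infty e^{-t}\pi'(t)e_\pi(t)\,dt$$
has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [17]. A fixed point satisfies (10). Fix one.

*Step 2: the public is nearly indifferent on average.* Couple the actual policy with the policy $\pi$. The two populations agree on $[0,2L^2]$ unless one of two events occurs.

- $JD\le2L^2$. By (9), this has probability at most $N^{-7}$.
- The terms $u_t,v_t$ change some invitation. This has probability at most $CLN^{-4}$.

Together with Lemma 1, this gives, for $t\le L^2$,
$$e_\pi(t)=\mathbb E^\pi Z_t+O(N^{-3}),\qquad\mathbb E\big[\mathbf 1_{\{J\ge1\}}Z_t^\pm(R_t-c)\big]=\pm\,\mathbb E^\pi[(Z_t^\pm)^2]+O(N^{-3}).\tag{23}$$
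By (10), $(\pi-p^*)e_\pi\ge\min\{p^*,1-p^*\}\,|e_\pi|$.

Apply Lemma 5 to the path $\pi$, with $Y_t=\mathbb E^\pi R_t=c+\mathbb E^\pi Z_t$. Its hypothesis holds by Lemma 6(i). Times beyond $L^2$ contribute $O(1/N)$, so
$$\kappa\alpha\int_0^{L^2}e^{-\alpha t}|\mathbb E^\pi Z_t|\,dt+e^{-\alpha t_*}\le CN^{-0.9}.$$
This has two consequences. First, $t_*\ge L^2/(2A)$, so Lemma 6(ii) applies for all $t\in(1,D]$. Second, since $\alpha D=O(1)$, we have $|\mathbb E^\pi Z_t|\le N^{-0.8}$ on $[0,D]$ outside a set of measure $o(1)$.

*Step 3: the seed campaign succeeds.* Let $t\in(1,D]$ satisfy $|\mathbb E^\pi Z_t|\le N^{-0.8}$, and suppose $\chi(t)<1$. Then $\mathbb E^\pi Z_t^+\le\sqrt2/N$, so $\mathbb E^\pi|Z_t|\le2N^{-0.8}$. Hölder's inequality and Lemma 6(ii) give
$$\kappa N^{-1.01}\le\mathbb E^\pi Z_t^2\le\big(\mathbb E^\pi|Z_t|\big)^{2/3}\big(\mathbb E^\pi Z_t^4\big)^{1/3}\le CN^{-1.18}.$$
This is impossible for large $N$. Hence $\chi=1$ on $(1,D]$ outside a set of measure $o(1)$. Since $\gamma D\ge2L$, Lemma 3(b) gives
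$$\mathbb P(\tau>D\mid J=0)=o(1).\tag{24}$$

*Step 4: obedience up to time $D$.* By (10), $\pi e_\pi\ge0$ and $(1-\pi)e_\pi\le0$. For $t\le1$ these are exactly (4) and (5). For $t\in(1,D]$, they combine with (23) and $\mathbb P(J=0)=N^{-8}$ to give
$$\mathbb E[p_t(R_t-c)]\ge\chi(t)\Big(N^{-5}\,\mathbb E^\pi[(Z_t^+)^2]-CN^{-8}\Big),$$
$$\mathbb E[(1-p_t)(R_t-c)]\le-(1-\chi(t))\Big(N^{-5}\,\mathbb E^\pi[(Z_t^-)^2]-CN^{-8}\Big).$$
If $\chi(t)>0$, then $\mathbb E^\pi[(Z_t^+)^2]>N^{-2}$. If $\chi(t)<1$, then
$$\mathbb E^\pi[(Z_t^-)^2]\ge\kappa N^{-1.01}-2N^{-2}\ge N^{-2}.$$
So (4) and (5) both hold for large $N$.

*Step 5: obedience after time $D$.* Let $t\in(kD,(k+1)D]$ with $k\ge1$. The event $\{J>k\}$ contributes $\pi e_\pi\ge0$ to (4) and $(1-\pi)e_\pi\le0$ to (5). On $\{J\le k\}$ the round policy is running, and its contribution to (4) is nonnegative by (13).

For (5), note that $\mathbb P(J=i)\le(a/3)\,\mathbb P(J\le k)$ for $1\le i\le k$. By (8) and (24),
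$$\mathbb P(J\le k,\ \tau\ge t)\le o(1)\,\mathbb P(J=0)+\sum_{i=1}^k2^{-(k-i)}\,\mathbb P(J=i)\le a\,\mathbb P(J\le k).$$
On $\{J\le k\}$, the quantity $(1-p_t)(R_t-c)$ equals $-c$ if $\tau<t$, and is at most $\gamma/b-c$ otherwise. The contribution of this event to (5) is therefore at most
$$\Big(\frac{\gamma a}{b}-c\Big)\,\mathbb P(J\le k)=0 .$$
The policy is obedient. ∎
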